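# The Worst-Case Price of Hierarchy for Graph Coclustering with a Budget of Coclusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much information can be lost when a graph is summarized by one nested sequence of coclusterings, as in the agglomerative post-processing of the MODL method. We measure granularity by the number of coclusters. Each level is compared with the coclustering that retains the most mutual information within the same budget. For budgets up to $K$, the best hierarchy loses a factor of order exactly $K^{1/4}$ in the worst case over edge distributions. For multigraphs with at most $K^A$ edges, where $A\ge4$ is fixed, the worst-case factor is $K^{1/7}$ up to logarithms, and regular graphs attain it. Both lower bounds apply to every algorithm, and the second also holds for the exact MODL criterion. Finally, we construct a distribution on at most $n$ vertices per side for which the optimal MODL model does not become finer with more data. With high probability, multiplying the sample size by a constant takes it from $\Omega(n)$ source clusters to $O(\log n)$.

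## I. Introduction

Purchases, word occurrences, hyperlinks and flights can all be recorded as the edges of a directed multigraph. A coclustering summarizes such data by grouping the sources, grouping the targets, and reporting one edge count for each pair of groups, or *cocluster*. Boullé [1] interprets this summary as an estimator of edge density. He proves that the MODL criterion selects a consistent one when the vertices are fixed and the number of edges grows.

The selected model is often too large to read. In all three real applications of [1], it is coarsened by successive merges, and the resulting hierarchy is proposed for exploring the data at any granularity. One would like such a hierarchy to have three properties:

1. Nestedness: each summary is obtained from the finer one by merging clusters.
2. Compactness: the summary at level $k$ has at most $k$ coclusters.
3. Informativeness: it retains nearly as much information as the best summary with at most $k$ coclusters.

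In this paper, we show that these properties conflict, and we find the worst-case size of the conflict. For levels up to $K$, the unavoidable loss is a factor $\Theta(K^{1/4})$. For graphs with $m$ edges it is $O((K\log^2m)^{1/7})$, and some regular multigraphs with at most $K^4$ edges force a factor $\Omega((K/\log^2K)^{1/7})$.

The obstacle comes from having two partitions. A budget of coclusters can be spent on a tall grid or on a wide one. The best choice may change with the budget, whereas a hierarchy that has become tall cannot become short again. We show that the MODL criterion itself can make such a change as its sample grows.

These results are compatible with the theorems of [1]. They bound what any improvement of its coarsening procedure can guarantee. They also show that the steady growth of the number of clusters seen in its convergence experiment is not a general law.

Section II reviews earlier work and Section III defines the problem. Section IV states the results, Section V describes the extremal graphs, and Section VI concludes. The Appendix contains the proofs.

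## II. Related Work

### A. Coclustering and agglomerative methods

Dhillon, Mallela and Modha [2] evaluate a coclustering by the mutual information it retains. This is also the leading model-dependent term of the MODL criterion [1, Theorem 2]. Hierarchies are built by greedy merges in the agglomerative information bottleneck [3], for MODL data grids [1], [4], and for the integrated classification likelihood [5]. Our lower bounds concern the existence of a good hierarchy, so they do not depend on the merge rule.

### B. Price of hierarchy

Dasgupta and Long [6], Plaxton [7] and Lin et al. [8] construct hierarchies that are within a constant factor of optimal at every level for the standard metric objectives. Arutyunova and Röglin [9] call the best factor the *price of hierarchy*. They prove that it is $4$ for $k$-center and $3+2\sqrt2$ for the diameter. For $k$-median it is at most $16$ (see [9]) and at least the golden ratio [10]. Constant factors also hold for a broad class of incremental maximization problems under a cardinality budget [11].

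Our budget is a product of two cardinalities, and the price becomes polynomial. We know of no earlier bound on this price for coclustering.

### C. Information-preserving quantization

Bhatt, Nazer, Ordentlich and Polyanskiy [12] study the fraction of mutual information that survives the quantization of one variable. We borrow two of their ideas: geometric probabilities make a variable hard to quantize, and grouping by level sets costs only a logarithmic factor. They enter in Lemmas 2(a) and 4. Their benchmark is the unquantized information, while ours is the best model at each level.

### D. Other tools

We use round-robin allocation from fair division (see [13]) and greedy peeling of dense subgraphs [14]. The bound for random sign matrices combines a union bound over partitions, as in graphon estimation [15], with Gaussian linearization of a quadratic form [16]. We prove each of these in the form needed.

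## III. Hierarchies of Graph Coclustering Models

### A. Basic notions

An *edge distribution* is a probability distribution $p$ on $S\times T$, where $S$ and $T$ are finite sets of $n_S$ sources and $n_T$ targets. A multigraph with $m$ edges, $m_{ij}$ of them from $i$ to $j$, has the distribution $p_{ij}=m_{ij}/m$. It is *regular* if $S=T$ and all in-degrees and out-degrees are equal. Logarithms are natural, $z^+=\max(z,0)$, and $C$ denotes a sufficiently large absolute constant that may change between occurrences.

**Definition 1.** A *coclustering model* $M$ is a partition of $S$ into $k_S$ nonempty clusters and of $T$ into $k_T$ nonempty clusters. It has $k_E=k_Sk_T$ coclusters. Its *retained information* $I(M)$ is the mutual information between the source cluster and the target cluster of an edge drawn from $p$.

Let $\psi(a,b)=a\log(a/b)-a+b\ge0$, with $\psi(0,b)=b$. For $U\subseteq S$ and $V\subseteq T$, define the weight $w(U,V)=\psi(p(U\times V),\,p(U)p(V))$. Then

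$$I(M)=\sum_{U\times V\text{ cocluster of }M}w(U,V).\tag{1}$$

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $k_S,\ k_T,\ k_E$ | numbers of source clusters, target clusters and coclusters |
| $M_\emptyset$ | model with a single cocluster |
| $I_k$ | maximum of $I(M)$ over $k_E(M)\le k$ |
| $\Gamma(M)$ | MODL gain $c(M_\emptyset)-c(M)$ |
| $\Gamma_k$ | maximum of $\Gamma(M)$ over $k_E(M)\le k$ |

### B. MODL criterion

Write $m_{UV}$ for the edge count of a cocluster, $m_U$ for the total degree of a cluster, and $m_v$ for the degree of a source or target vertex. The criterion minimized in [1] is

$$\begin{aligned}c(M)={}&\log(n_Sn_T)+\log B(n_S,k_S)+\log B(n_T,k_T)+\log\binom{m+k_E-1}{k_E-1}\\&+\sum_U\log\binom{m_U+|U|-1}{|U|-1}+\log m!-\sum_{U\times V}\log m_{UV}!+\sum_U\log m_U!-\sum_v\log m_v!.\end{aligned}$$

The sums over $U$ alone and over $v$ include both sides. The number $B(n,k)$ counts the partitions of $n$ elements into at most $k$ parts.

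**Lemma 1.** *If $n$ is large enough, $n_S,n_T\le n$ and $m\ge n^3$, then every model of the multigraph satisfies*

$$mI(M)-2k_E\log m-Cn\log m\ \le\ \Gamma(M)\ \le\ mI(M)-\tfrac18k_E\log m+Cn\log m.$$

*Proof:* Given in Appendix A.

The criterion thus rewards retained information and charges for coclusters. This is why we measure granularity by $k_E$.

### C. Hierarchies

**Definition 2.** For $K\ge4$, a *hierarchy* is a sequence of models $N_4,\dots,N_K$ such that $k_E(N_k)\le k$ and $N_k$ is obtained from $N_{k+1}$ by zero or more merges. The *price of hierarchy* $\Pi_K(p)$ is the least $R\ge1$ for which some hierarchy satisfies $I(N_k)\ge I_k/R$ for all $4\le k\le K$.

Every agglomerative run gives a hierarchy: let $N_k$ be the first model of the run that has at most $k$ coclusters.

## IV. Worst-Case Price of Hierarchy

### A. Arbitrary edge distributions

We begin with the setting of [1], where nothing is assumed about the edge density.

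**Theorem 1.** *For every $K\ge4$,*

$$K^{1/4}/C\ \le\ \sup_p\Pi_K(p)\ \le\ CK^{1/4},$$

*where the supremum is over all edge distributions on finite vertex sets.*

*Proof:* Given in Appendices C and D.

### B. Graphs with a bounded number of edges

The extremal distributions for Theorem 1 have exponentially small probabilities. With polynomially many edges, the exponent changes.

**Theorem 2.** *Let $K\ge4$. Every multigraph with $m\ge2$ edges satisfies*

$$\Pi_K\le C\,(K\log^2m)^{1/7}.$$

*Some regular multigraph with at most $K$ vertices and at most $K^4$ edges satisfies*

$$\Pi_K\ge (K/\log^2K)^{1/7}/C.$$

*Proof:* Given in Appendices C and D.

Both upper bounds come from the following construction. It starts from optimal unconstrained models, so we make no claim about its running time.

**Algorithm 1. A hierarchy from four models**

1. Choose at most four models and a nondecreasing path of grid shapes, so that one of the models is adequate at each shape (Lemma 5).
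2. Share the vertices among these models, which gives four blocks of one coclustering (Lemma 6).
3. Follow the path downward. In each block, keep the heaviest source and target clusters that the current shape allows. On each side, merge all clusters that no block keeps.

### C. Robustness of the lower bounds

The lower bounds need only two levels. They remain polynomial if the budget is enlarged by a factor $\lambda\le K^{1/2-\delta}$, for fixed $\delta>0$. Nestedness can also be weakened to the requirement that the number of source clusters does not decrease.

**Theorem 3.** *Let $\lambda\ge1$ and $K\ge4$ be integers. In each case below there are budgets $4\le K_1\le K_2\le K$ with the following property. If two models $N^1,N^2$ satisfy $k_E(N^r)\le\lambda K_r$ for $r=1,2$ and $k_S(N^1)\le k_S(N^2)$, then $I(N^r)\le I_{K_r}/R$ for at least one $r$, where $I_{K_r}>0$.*

*(a) If $K\ge9\lambda^2$, this holds for some edge distribution, with $R=(K/\lambda^2)^{1/4}/C$.*

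*(b) If $K\ge C\lambda^2\log^2K$, it holds for some regular multigraph with at most $K$ vertices and at most $K^4$ edges, with $R=(K/(\lambda^2\log^2K))^{1/7}/C$. For the same $r$ we also have $\Gamma(N^r)\le\Gamma_{K_r}/R$, where $\Gamma_{K_r}>0$.*

*Proof:* Given in Appendix D.

### D. Behavior of the optimal MODL model

The conflict between tall and wide grids also appears when no budget is imposed and the criterion chooses the granularity.

**Theorem 4.** *There is an absolute integer $P$ with the following property. For every large $n$, there is an edge distribution with $n_S,n_T\le n$ such that, with probability tending to one as $n\to\infty$:*

- *for a sample of $n^3$ independent edges, every minimizer of $c$ has $k_S\ge n/C$ and $k_T\le C\log n$;*
- *for a sample of $Pn^3$ independent edges, every minimizer of $c$ has $k_S\le C\log n$ and $k_T\ge n/C$.*

*Proof:* Given in Appendix E.

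The first sample may be the beginning of the second. A method that only splits clusters as edges arrive therefore cannot follow the MODL optimum.

## V. Artificial Graphs Attaining the Bounds

All our examples combine a weak tall pattern with a stronger wide pattern that needs more coclusters.

### A. Patterns

**Definition 3.** A *pattern of shape $a\times b$ and residual $\eta$* consists of positive probability vectors $\mu$ on $2a$ rows and $\nu$ on $2b$ columns, and a matrix $F$, such that:

- each row has $\nu$-mean zero, each column has $\mu$-mean zero, and $\|F\|=1$ in $L^2(\mu\otimes\nu)$;
- for every model $M$ with at most $k$ row clusters and $l$ column clusters, the matrix $F^M$ of $\mu\otimes\nu$-averages over its coclusters satisfies

$$\|F^M\|^2\le16\,\big(\min(1,k/a)\min(1,l/b)+\eta\big).$$

Transposing a pattern exchanges $a$ and $b$ and preserves $\eta$.

**Lemma 2.** *(a) For every $a\ge1$ there is a pattern of shape $a\times1$ and residual $0$.*

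*(b) For all $a\ge b\ge1$ there is a pattern of shape $a\times b$ and residual $\log(2a)/b$, with uniform $\mu,\nu$ and entries $\pm1$.*

*Proof:* Given in Appendix B.

### B. Two-pattern graphs

Take patterns $(\mu^r,\nu^r,F^r)$ of shapes $a_r\times b_r$ and residuals $\eta_r$, for $r=1,2$, on disjoint rows and disjoint columns. Extend them by zero, and put $\mu=(\mu^1+\mu^2)/2$ and $\nu=(\nu^1+\nu^2)/2$. For $P\ge1$, define

$$p_{ij}=\mu_i\nu_j(1+\Delta_{ij}),\qquad\Delta=\varepsilon F^1+\varepsilon\sqrt P\,F^2,\tag{2}$$

where $\varepsilon>0$ is small enough that all $|\Delta_{ij}|\le1/2$. The marginals of $p$ are $\mu$ and $\nu$. Write

$$u=\varepsilon^2/12,\qquad\omega_r(M)=\min(1,k_S/a_r)\min(1,k_T/b_r).$$

**Lemma 3.** *There are models $M_1,M_2$ with $k_E(M_r)\le9a_rb_r$, $I(M_1)\ge u$ and $I(M_2)\ge Pu$. Every model satisfies*

$$I(M)\le48u\,\big[\omega_1(M)+\eta_1+P(\omega_2(M)+\eta_2)\big].\tag{3}$$

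*Both statements remain true if vertices are replaced by copies that share their probability equally.*

*Proof:* Given in Appendix B.

Table II lists the parameters we use. The integer $L$ is a logarithmic factor specified in the proofs.

**Table II. Families of two-pattern graphs**

| Family | Patterns | $a_1\times b_1$ | $a_2\times b_2$ | Used for |
|---|---|---|---|---|
| Geometric | Lemma 2(a) | $\lambda P^2\times1$ | $1\times\lambda^2P^4$ | Theorem 3(a) |
| Regular | Lemma 2(b) | $\lambda P^4L\times PL$ | $P^2L\times\lambda^2P^5L$ | Theorem 3(b) |
| Transposing | Lemma 2(b) | $\lfloor n/4\rfloor\times PL$ | $P^3L\times\lfloor n/4\rfloor$ | Theorem 4 |

The table explains the two exponents. For $\lambda=1$, forcing a loss of order $P$ takes about $P^4b_1a_2$ coclusters. Geometric probabilities allow $b_1=a_2=1$. Sign patterns need short sides of order $P$ and $P^2$, up to logarithms, which gives $P^7$.

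## VI. Conclusion

Under a budget of coclusters, the worst-case price of hierarchy for retained information has exponent $1/4$ over all edge distributions. It has exponent $1/7$ over multigraphs with at most $K^A$ edges, for fixed $A\ge4$. No choice of merge rule avoids this loss. A method that must be nearly optimal at every budget has to be able to change the shape of the grid between budgets.

These are worst-case ratios. They do not concern a budget on $k_S+k_T$, where a square grid contains every admissible shape at twice the cost. We leave open the logarithmic factor in Theorem 2, the sharp dependence on $\lambda$, and the exact exponent in terms of the number of vertices.

## Appendix

### A. Proof of Lemma 1

Write $\log z!=z\log z-z+s(z)$, where $0\le s(z)\le1+\frac12\log(1+z)$. The partition terms of $c$, and its sum of binomial terms over clusters, are $O(n\log m)$. So are $s(m)$ and $\sum_Us(m_U)$. Subtracting $c(M)$ from $c(M_\emptyset)$ gives

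$$\Gamma(M)=mI(M)-\Big[\log\binom{m+k_E-1}{k_E-1}-\sum_{U\times V}s(m_{UV})\Big]+O(n\log m).$$

The bracket is at most $k_E\log(m+1)\le2k_E\log m$. By concavity of the logarithm, it is at least

$$(k_E-1)\log(m/k_E)-k_E-\tfrac12k_E\log(1+m/k_E).$$

Since $k_E\le n^2$, we have $m/k_E\ge m^{1/3}$. For large $n$, the last display is therefore at least $\frac18k_E\log m-\log m$. ∎

### B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2(a).** Index the rows by $(i,\sigma)\in\{1,\dots,a\}\times\{\pm1\}$, with probabilities $z4^{-i}$, where $z$ normalizes. Index two equally likely columns by $\sigma'=\pm1$. Put $F=\sigma\sigma'2^i/\sqrt{2az}$. The means vanish and $\|F\|=1$.

Averaging is an orthogonal projection, so we may assume that the two columns are separate clusters. A row cluster $U$ whose smallest index is $i_0$ contributes

$$\frac{\big(\sum_{(i,\sigma)\in U}z\sigma2^{-i}\big)^2}{2az\,\mu(U)}\le\frac{(2z2^{-i_0})^2}{2az\cdot z4^{-i_0}}=\frac2a$$

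to $\|F^M\|^2$. Hence $\|F^M\|^2\le\min(1,2k/a)$. ∎

**Proof of Lemma 2(b).** Let $A$ be a uniformly random $a\times b$ sign matrix, and put $F_{(i,\sigma),(j,\sigma')}=\sigma\sigma'A_{ij}$. The means vanish and $\|F\|=1$.

Fix a model $M$ with $k$ row clusters and $l$ column clusters. The map $A\mapsto F^M$ is a tensor product of linear maps of ranks at most $\min(k,a)$ and $\min(l,b)$. Viewing $A$ as a vector, we get $ab\|F^M\|^2=A^\top QA$, where $0\preceq Q\preceq\mathrm{Id}$ and $Q$ has rank at most $d=\min(k,a)\min(l,b)$.

Let $\xi$ be an independent standard Gaussian vector. The inequality $\cosh z\le e^{z^2/2}$ gives

$$\mathbb E\,e^{A^\top QA/4}=\mathbb E\,e^{\langle Q^{1/2}\xi,A\rangle/\sqrt2}\le\mathbb E\,e^{\xi^\top Q\xi/4}\le2^{d/2}.$$

By Markov's inequality, the event $A^\top QA>2d+16a\log(2a)$ has probability less than $(2a)^{-4a}$. There are at most $(2a)^{4a}$ models, so some $A$ avoids all these events. Dividing by $ab$ proves the claim. ∎

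**Proof of Lemma 3.** Put $\chi^2(M)=\|\Delta^M\|^2$, with the norm of $L^2(\mu\otimes\nu)$. For $|z|\le1/2$ we have $z^2/3\le\psi(1+z,1)\le z^2$, so

$$\chi^2(M)/3\le I(M)\le\chi^2(M).\tag{4}$$

Let $M_r$ make every vertex of pattern $r$ a singleton, with one further cluster on each side. It has $(2a_r+1)(2b_r+1)\le9a_rb_r$ coclusters. Moreover $\chi^2(M_1)=\varepsilon^2/4$ and $\chi^2(M_2)=P\varepsilon^2/4$. This proves the first statement.

For any $M$, split each cluster into its parts in the two patterns. This cannot decrease $\chi^2$. Each pattern occupies a rectangle of $\mu\otimes\nu$-measure $1/4$ and meets at most $k_S$ source clusters and $k_T$ target clusters. Definition 3 gives

$$\chi^2(M)\le\tfrac{\varepsilon^2}4\cdot16\,[\omega_1+\eta_1+P(\omega_2+\eta_2)],$$

which implies (3).

After copying vertices, keep the copies of each vertex together in $M_1$ and $M_2$. Their information is unchanged. An arbitrary model of the copies defines two channels, from the original sources to $k_S$ labels and from the original targets to $k_T$ labels. The mutual information between the labels is convex in either channel when the other is fixed. It is therefore at most its value at some pair of deterministic channels, to which (3) applies. ∎

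### C. Proof of the upper bounds in Theorems 1 and 2

*We show that $\Pi_K\le CK^{1/4}$ for every edge distribution, and that $\Pi_K\le C(K\log^2m)^{1/7}$ for every multigraph with $m\ge2$ edges.*

Vertices of probability zero can accompany any fixed vertex, so we discard them. We also assume that some model has positive information, since otherwise $\Pi_K=1$.

**Lemma 4.** *For a multigraph with $m\ge2$ edges, every model satisfies $I(M)\le\Lambda\min(k_S,k_T)\,I_4$, where $\Lambda=C\log m$.*

*Proof.* Fix a target cluster $V$, and put $z_i=p(\{i\}\times V)/(p(i)p(V))$. By convexity,

$$\sum_Uw(U,V)\le\sum_iw(\{i\},V)=\sum_ip(i)p(V)\psi(z_i,1).$$

Each $z_i$ lies in $[0,m]$ and is rational with denominator at most $m^2$. Hence every nonzero value $\psi(z_i,1)$ lies in $[m^{-4}/4,\,m^2]$.

Group the sources with $z_i\ne1$ by the sign of $z_i-1$ and by $\lfloor\log_2\psi(z_i,1)\rfloor$. There are $O(\log m)$ groups. The function $\psi(\cdot,1)$ is monotone on each side of $1$, so each group $U'$ satisfies $\sum_{i\in U'}w(\{i\},V)\le2w(U',V)$. By (1), $w(U',V)\le I_4$.

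Summing over the groups and over $V$ gives $I(M)\le\Lambda k_TI_4$. The bound with $k_S$ is symmetric. ∎

We now pass to logarithmic shapes. Consider only models with $I(M)>0$, and let $\gamma=\max_M\log(I(M)/k_E(M))$. For $x,y,t\ge0$, define

$$\phi_M(x,y)=\log I(M)-\gamma-(\log k_S(M)-x)^+-(\log k_T(M)-y)^+,$$

$$g(t)=\max_M\max_{x+y=t}\phi_M(x,y),\qquad h(t)=t-g(t).$$

Each $\phi_M$ is nondecreasing and $1$-Lipschitz in each coordinate. Thus $g$ and $h$ are nondecreasing and $1$-Lipschitz, and $g(0)=h(0)=0$. Also

$$g(\log k)\ge\log I_k-\gamma.\tag{5}$$

For each $s\ge0$, fix a model $M[s]$ and a point $(x_s,y_s)$ that attain $g(s)$. We call $s$ an *anchor*. For all $x,y\ge0$,

$$\phi_{M[s]}(x,y)\ge g(s)-(x_s-x)^+-(y_s-y)^+.\tag{6}$$

**Lemma 5.** *Let $\theta>0$, and suppose that one of the following holds:*

*(a) $\rho=\theta/4$;*

*(b) $\rho=(\theta+2\beta)/7$, where $\beta\ge0$ and $\min(x_s,y_s)\ge g(s)-\beta$ for all $s$.*

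*Then there are nonnegative nondecreasing functions $x(t),y(t)$ on $[0,\theta]$ with $x(t)+y(t)=t$, and a set of at most four anchors, with the following property. At every $t$, one of these anchors $s$ satisfies*

$$\phi_{M[s]}(x(t),y(t))\ge g(t)-\rho.\tag{7}$$

*Proof.* Divide all logarithmic quantities by $\rho$, so that $\rho=1$.

**Step 1: where an anchor is adequate.** The *window* of $s$ is the interval

$$W_s=\{t\in[0,\theta]:\ g(t)\le g(s)+1,\ \ h(t)\ge h(s)-1\}.$$

Put

$$X_s(t)=x_s+g(t)-g(s)-1,\qquad Y_s(t)=y_s+g(t)-g(s)-1,\qquad Z_s=\max(X_s,Y_s).$$

When $x+y=t$, the amount subtracted in (6) equals $\max(0,\,x_s-x,\,y_s-y,\,s-t)$. Hence (7) holds if $t\in W_s$, $x(t)\ge X_s(t)$ and $y(t)\ge Y_s(t)$.

For $t\in W_s$, the identity $x_s+y_s=s$ gives

$$Z_s(t)\le h(s)-1+g(t)\le t,\tag{8}$$

$$X_s(t)+Y_s(t)=(h(s)-1)+(g(t)-g(s)-1)+g(t)\le t.\tag{9}$$

**Step 2: joining anchors.** A *schedule* divides $[0,\theta]$ into consecutive closed intervals and assigns to each an anchor whose window contains it. Suppose that whenever a nonzero anchor $s$ precedes another nonzero anchor $s'$,

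$$Z_s(e)+Z_{s'}(b)\le b,\tag{10}$$

where $e$ is the end of the interval of $s$ and $b$ is the beginning of the interval of $s'$. We claim that

$$X_s(t)^++Y_{s'}(t')^+\le\max(t,t')\tag{11}$$

whenever $s$ is assigned at time $t$ and $s'$ at time $t'$, in either order.

- If one term vanishes, use (8). This covers the anchor $0$, since $X_0=Y_0\le0$ on $W_0$.
- If $s=s'$, use monotonicity and apply (9) at the later time.
- Otherwise use (10). It suffices because, for every anchor, both $Z(t)$ and $t-Z(t)$ are nondecreasing.

Now define

$$x(t)=\sup\{X_s(t')^+-(t'-t)^+:\ s\text{ is assigned at }t'\},\qquad y(t)=t-x(t).$$

The function $x$ is nondecreasing and $1$-Lipschitz, so $y$ is nondecreasing. If $s$ is assigned at $t$, then $x(t)\ge X_s(t)^+$ by definition, and $y(t)\ge Y_s(t)^+$ by (11). It remains to find a schedule that satisfies (10) and has at most four anchors.

**Step 3: schedules with at most one nonzero anchor.** Let $G=g(\theta)$. For each integer $1\le r\le G$, choose $t_r\le\theta$ with $g(t_r)=r$.

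If $G\le1$, use the anchor $0$ throughout. In every other case, use it on $[0,t_1]$. If $1<G\le2$, use $t_1$ on $[t_1,\theta]$.

If $G>2$, choose $\tau$ with $g(\tau)=G-1$. Then $t_1<\tau\le\theta-1$. If $h(\tau)\le h(t_1)+1$, use $\tau$ on $[t_1,\theta]$. We may therefore assume that

$$G>2,\qquad h(\tau)>h(t_1)+1.\tag{12}$$

**Step 4: hypothesis (a).** Here $\tau\le3$ and $h(\tau)>1$, so $g(\tau)<2$. We can thus use $t_1$ on $[t_1,\tau]$ and $\tau$ on $[\tau,\theta]$. By (8) and (12),

$$Z_{t_1}(\tau)\le h(t_1)-1+g(\tau)<\tau-2\le1,\qquad Z_\tau(\tau)\le\tau-1.$$

Their sum is at most $\tau$, which is (10).

**Step 5: hypothesis (b).** Put $H=h+2\beta$, so that $G+H(\theta)=7$. Since $\theta=x_\theta+y_\theta\ge2G-2\beta$, we have $G\le7/2$. The hypothesis also gives $\max(x_s,y_s)\le h(s)+\beta$. Consequently (10) follows from

$$H(s)+\big(g(e)-g(s)\big)+\big(h(s')-h(b)\big)\le g(s')+2.\tag{13}$$

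Suppose first that $H(t_1)\le3$. For $1\le r\le\lfloor G\rfloor$, use $t_r$ on $[t_r,t_{r+1}]$, with the last interval ending at $\theta$. There are at most three nonzero anchors, and the left side of (13) is $H(s)+1$.

- For $s=t_1$, it is at most $4\le g(s')+2$.
- The pair $(t_2,t_3)$ occurs only if $G\ge3$. Then $H(t_2)\le7-G\le4$, and the left side is at most $5=g(t_3)+2$.

Suppose finally that $H(t_1)>3$. By (12),

$$4<H(\tau)\le H(\theta)=7-G<5.$$

Hence $g(\tau)=G-1<2$ and $h(\theta)-h(\tau)<1$. We can thus use $t_1$ on $[t_1,\tau]$ and $\theta$ on $[\tau,\theta]$. The left side of (13) is

$$H(t_1)+(G-2)+H(\theta)-H(\tau)<H(\theta)+G-3=4<G+2.$$

This completes the proof. ∎

Lemma 5 controls only the numbers of clusters. The next lemma makes the partitions themselves compatible. A *block* of a model is a set of its source clusters together with a set of its target clusters. The weight of a block is the sum of $w$ over the coclusters that they form.

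**Lemma 6.** *For any four models $M^1,\dots,M^4$ there is a model $M^*$ with four blocks, possibly overlapping, such that block $r$ has at most $4k_S(M^r)$ source clusters, at most $4k_T(M^r)$ target clusters, and weight at least $I(M^r)/16$.*

*Proof.* For $(i,j)$ in a cocluster $U\times V$ of $M^r$, put $z=p(U\times V)/(p(U)p(V))$ and

$$q_r(i,j)=p_{ij}\log z-(z-1)p(i)p(j).$$

If $z=0$, then $p_{ij}=0$ and the first term is taken to be zero. We have $\sum_{i,j}q_r(i,j)=I(M^r)$. The tangent inequality $\psi(a,b)\ge a\log z-(z-1)b$ shows that every rectangle inside a cocluster of $M^r$ satisfies

$$w(U',V')\ge\sum_{(i,j)\in U'\times V'}q_r(i,j).\tag{14}$$

Let player $r$ give source $i$ the value $v_r(i)=(\sum_jq_r(i,j))^+$. The four players take turns picking their most valuable remaining source. Let $S_0$ consist of the first three picks, or of all picks if there are fewer.

To player $r$, each of its own picks is worth at least as much as each of the next three. All picks before its first turn lie in $S_0$. Its own picks together with $S_0$ therefore carry at least a quarter of its total value. Let $S_r$ be the sources in this union with $v_r>0$. The sets $S_r\setminus S_0$ are disjoint, and $\sum_{S_r\times T}q_r\ge I(M^r)/4$.

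Repeat the procedure on the targets, with values $(\sum_{i\in S_r}q_r(i,j))^+$. This gives a set $T_0$ of at most three targets and sets $T_r$, disjoint outside $T_0$, with

$$\sum_{S_r\times T_r}q_r\ge I(M^r)/16.$$

The source clusters of $M^*$ are the singletons of $S_0$, the nonempty sets $(U\cap S_r)\setminus S_0$ for source clusters $U$ of $M^r$, and the set of remaining sources if there are any. Define the target clusters in the same way.

Block $r$ consists of the clusters inside $S_r$ and inside $T_r$. It has at most $k_S(M^r)+3$ source clusters and $k_T(M^r)+3$ target clusters. Each of its coclusters lies in a cocluster of $M^r$, so (14) gives the weight bound. ∎

**End of the proof.** Take $\theta=\log K$. Apply Lemma 5, and then apply Lemma 6 to the models of the anchors, with repetitions if there are fewer than four. For $25\le k\le\max(K,25)$, put

$$t=\log(k/25),\qquad a_k=\lfloor e^{x(t)}\rfloor,\qquad b_k=\lfloor e^{y(t)}\rfloor.$$

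Run through $k$ in decreasing order. From each block, repeatedly remove the source cluster of least weight within the current block, until at most $a_k$ remain. Then do the same for target clusters, until at most $b_k$ remain.

No removal decreases the average weight per cocluster of the block. Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$, the block of a model $M$ still has weight at least

$$\frac{I(M)}{16}\min\Big(1,\frac{a_k}{4k_S(M)}\Big)\min\Big(1,\frac{b_k}{4k_T(M)}\Big)\ge2^{-10}e^{\gamma+\phi_M(x(t),y(t))}.$$

Let $N_k$ keep the clusters that remain in some block and merge all the others on each side. These models are nested, and

$$k_E(N_k)\le(4a_k+1)(4b_k+1)\le25e^t=k.$$

By (1), (7), (5) and the Lipschitz property of $g$,

$$I(N_k)\ge2^{-10}e^{\gamma+g(t)-\rho}\ge2^{-10}e^{-\rho}I_k/25.$$

For $4\le k<25$, use the coarsening of $N_{25}$ with at most two clusters per side that isolates its heaviest cocluster. It retains at least $I(N_{25})/25$, and $I_k\le I_{25}$. Hence $\Pi_K\le Ce^\rho$.

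Hypothesis (a) of Lemma 5 gives $\Pi_K\le CK^{1/4}$.

For a multigraph, put $\beta=\log(4\Lambda)$. Lemma 4 and the inequality $\gamma\ge\log(I_4/4)$ give $\log I(M)-\gamma\le\log\min(k_S,k_T)+\beta$. Therefore $\phi_M(x,y)\le\min(x,y)+\beta$, and hypothesis (b) holds. It gives $\Pi_K\le C(K\log^2m)^{1/7}$. ∎

### D. Proof of Theorem 3 and of the lower bounds in Theorems 1 and 2

*We show that in the first two families of Table II, one of two levels loses a factor of order $P$.*

For (a), use the geometric family, with $P$ the largest integer such that $9\lambda^2P^4\le K$. For (b), use the regular family, with $L=\lceil\log K\rceil$ and $P$ the largest perfect square such that $9\lambda^2P^7L^2\le K$. In both cases $P$ has the order claimed for $R$.

Put $K_r=9a_rb_r$, so that $K_1\le K_2\le K$. Both families satisfy

$$a_1=\lambda P^2a_2,\qquad a_2b_2=\lambda P^2a_1b_1,\qquad\eta_1\le1/P,\qquad\eta_2\le1/P^2.$$

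Suppose that $k_S(N^1)\le a_1/P$. Then $\omega_1(N^1)\le1/P$ and $\omega_2(N^1)\le\lambda K_1/(a_2b_2)=9/P^2$. Lemma 3 gives

$$I(N^1)\le576u/P\le576\,I_{K_1}/P.\tag{15}$$

Otherwise $k_S(N^2)>a_1/P$, so $k_T(N^2)\le\lambda K_2P/a_1=9b_2/P$. Lemma 3 now gives

$$I(N^2)\le48u\,(2+9+1)=576u\le576\,I_{K_2}/P.\tag{16}$$

This proves (a), and it proves the information bound in (b).

To obtain the graph in (b), take $\varepsilon=1/(2\sqrt P)$ and $n=4b_2\le K$. Each of $a_1,b_1,a_2,b_2$ divides $b_2$, so every vertex can be split into copies of probability $1/n$. After this splitting,

$$n^2p_{ij}\in\{1,\ 1\pm\tfrac1{2\sqrt P},\ 1\pm\tfrac12\}.$$

With $m=2\sqrt P\,n^3\le K^4$, all the numbers $mp_{ij}$ are integers. They define a regular multigraph on $n$ vertices.

Lemma 1 gives $|\Gamma(M)-mI(M)|\le Cn^2\log n$ for every model. Since $u=1/(48P)$ and $n\ge P^5$, we have $mu/P\ge n^{2.7}/24$. The hypothesis on $K$ makes $P$, and hence $n$, large enough that the error is at most $mu/(2P)$.

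Thus $\Gamma_{K_1}\ge mu/2$ and $\Gamma_{K_2}\ge Pmu/2$. In case (15) we get $\Gamma(N^1)\le577mu/P$, and in case (16) we get $\Gamma(N^2)\le577mu$. This proves (b).

For Theorems 1 and 2, take $\lambda=1$ and let $N^r$ be level $K_r$ of a hierarchy. Nestedness implies $k_S(N^1)\le k_S(N^2)$. The bounded range of $K$ not covered by Theorem 3 follows from $\Pi_K\ge1$. ∎

### E. Proof of Theorem 4

*We show that in the transposing family, the MODL optimum is tall for $n^3$ edges and wide for $Pn^3$ edges.*

In this subsection $I$ refers to the true distribution, while $\hat I$ and $\Gamma$ refer to the sample.

**Lemma 7.** *Let $p$ have the form (2), with $n_S,n_T\le n$. Draw $m\ge n^3$ independent edges. With probability tending to one as $n\to\infty$, all models satisfy*

$$\tfrac15mI(M)-3k_E\log m-Cn\log m\ \le\ \Gamma(M)\ \le\ 3mI(M)-\tfrac1{10}k_E\log m+Cn\log m.$$

*Proof.* Fix $M$. Let $\pi$ and $\hat\pi$ be the true and empirical distributions on its coclusters, let $q$ be the product of the marginals of $\pi$, and put $D=\mathrm{KL}(\hat\pi\|\pi)$.

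For a Poisson variable $\zeta$ with mean $b$, Chernoff's bound gives $\Pr(\psi(\zeta,b)\ge z)\le2e^{-z}$. Integration gives $\mathbb Ee^{\psi(\zeta,b)/2}\le3$. The cocluster counts are independent Poisson variables conditioned on having sum $m$, an event of probability at least $1/(e\sqrt m)$. Hence $\mathbb Ee^{mD/2}\le e\sqrt m\,3^{k_E}$.

There are at most $n^{2n}$ models. By Markov's inequality and a union bound, with probability tending to one they all satisfy

$$mD\le C(k_E+n\log m).\tag{17}$$

Put $\ell=\log(\pi/q)$. The divergence $\mathrm{KL}(\hat\pi\|q)=D+\mathbb E_{\hat\pi}\ell$ equals $\hat I(M)$ plus the two marginal divergences, each of which lies in $[0,D]$.

Apply the variational inequality $\mathbb E_{\hat\pi}f\le D+\log\mathbb E_\pi e^f$ to $f=\ell$ and to $f=-\ell/2$. This gives

$$\sum(\sqrt\pi-\sqrt q)^2-2D\ \le\ \mathbb E_{\hat\pi}\ell\ \le\ D+\chi^2(M).$$

Since $\pi\le3q/2$, the sum on the left is at least $\chi^2(M)/5$. With (4), we obtain

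$$I(M)/5-3D\le\hat I(M)\le3I(M)+2D.$$

Insert this and (17) into Lemma 1 for the sample. For large $n$, the terms $Ck_E$ are absorbed by the changes in the coefficients of $k_E\log m$. ∎

Put $C_1=144000$, $P=10C_1$, $a=\lfloor n/4\rfloor$ and $L=\lceil\log n\rceil$. For large $n$, the transposing family has at most $n$ vertices per side, and its residuals satisfy $\eta_1\le1/P$ and $\eta_2\le1/P^3$.

Let $J=aPL\log n$, and choose $\varepsilon$ so that $u=1000J/n^3$. This is admissible for large $n$ because $\varepsilon\to0$. For both sample sizes, $3\log n\le\log m\le4\log n$ and $n\log m=o(J)$. We work on the event that Lemma 7 holds for both samples.

**Sample size $n^3$.** Lemmas 3 and 7 give $\Gamma(M_1)\ge200J-108J-o(J)\ge J$. For any model, use $\omega_2(M)\le k_E/(aP^3L)$ in (3). Lemma 7 yields

$$\begin{aligned}\Gamma(M)&\le C_1J\Big[\min(1,k_S/a)+\frac2P+\frac{k_E}{aP^2L}\Big]-0.3\,k_E\log n+o(J)\\&=C_1J\min(1,k_S/a)+0.2J-0.2\,k_E\log n+o(J).\end{aligned}$$

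A minimizer of $c$ has $\Gamma\ge J$. It therefore has $k_S\ge a/(2C_1)$ and $k_E\le5C_1J/\log n=O(n\log n)$. Hence $k_T=O(\log n)$.

**Sample size $Pn^3$.** In the same way, $\Gamma(M_2)\ge200P^2J-108P^2J-o(J)\ge P^2J$. Since $\omega_1+\eta_1+P\eta_2\le3$, every model satisfies

$$\Gamma(M)\le C_1P^2J\min(1,k_T/a)+0.3P^2J-0.3\,k_E\log n+o(J).$$

A minimizer of $c$ therefore has $k_T\ge a/(2C_1)$ and $k_E=O(n\log n)$. Hence $k_S=O(\log n)$. ∎
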